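# SHARP RATES FOR CONTINUATION IN AN ℓ1-TV ALGORITHM FOR IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating minimization algorithm of Guo, Li and Ng for ℓ1-TV restoration is often run with continuation, so that its parameters change along the iteration. We ask how much the best schedule can gain in $K$ iterations. We measure the objective error per pixel, uniformly in the image size, for data at bounded root mean square distance from a solution. A constant penalty gives $O(K^{-1/2})$. Without blur and with anisotropic total variation, an explicit schedule gives $O(K^{-1})$, using neither momentum nor multipliers. For a data weight $\lambda<1$, this rate is optimal among schedules with nondecreasing coupling parameter, and a constant penalty cannot beat $K^{-1/2}$. Blur removes the gain. For every symmetric, decreasing blur, however weak, and every $\lambda\le2$, there is for each $K$ one image on which all such schedules leave an error of order at least $K^{-1/2}$. This lower bound holds for both isotropic and anisotropic total variation.

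**Keywords:** image restoration, ℓ1 norm, total variation, alternating minimization, continuation, iteration complexity

## 1. Introduction

Let $g$ be an $N\times N$ image that has been blurred by a matrix $H$ and corrupted by noise, and put $n=N^2$. When the noise contains outliers, a standard restoration is a minimizer of

$$E(u)=\lambda\|Hu-g\|_1+TV(u). \tag{1.1}$$

Here $\nabla$ is the forward difference gradient, with differences across the boundary set to zero. The total variation is either isotropic, $TV(u)=\sum_{j,k}|(\nabla u)_{j,k}|_2$, or anisotropic, $TV(u)=\sum_{j,k}|(\nabla u)_{j,k}|_1$. We write $E^*=\min E$, and $\|\cdot\|$ is the Euclidean norm.

Guo, Li and Ng [6] replace (1.1), with isotropic TV, by

$$\|Hf-w\|^2+\alpha_1\|f-u\|^2+\alpha_2\|w-g\|_1+\alpha_3TV(u) \tag{1.2}$$

and minimize in $f$, $w$ and $u$ in turn. Their convergence analysis concerns fixed parameters, but their comparison with the FTVd method uses continuation. This raises a question: *how much faster can the same three steps solve (1.1) if the parameters are scheduled as well as possible?*

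Fix $a>0$. A *schedule* is a sequence of positive triples $(\alpha_1^{(k)},\alpha_2^{(k)},\alpha_3^{(k)})$ with
$$a\le\alpha_1^{(1)}\le\alpha_1^{(2)}\le\cdots.$$
No condition is imposed on $\alpha_2$ or $\alpha_3$. This includes the suggestion in [6] to increase $\alpha_1$ and $\alpha_2$. With $\alpha_3$ fixed, that choice forces $w=g$ and leads to a least squares data term. To recover (1.1) we use *penalty schedules*

$$\alpha_1^{(k)}=a,\qquad \alpha_2^{(k)}=2\lambda\varepsilon_k,\qquad \alpha_3^{(k)}=2\varepsilon_k, \tag{1.3}$$

with $\varepsilon_k$ eventually small.

The algorithm starts from $g$. We call $g$ *admissible* if $E$ has a minimizer $u^*$ with $\|u^*-g\|\le N$ and $\|Hu^*-g\|\le N$. This fixes the gray level scale. For $H=I$, every image with values in $[0,1]$ is admissible. The error is
$$\operatorname{err}(u)=\frac{E(u)-E^*}{n}.$$

### 1.1. Earlier work

**1.1.1. Quadratic splittings.** For $H=I$, eliminating $f$ from (1.2) gives the model of Aujol, Gilboa, Chan and Osher [1]. The FTVd method [12, 14] splits the gradient instead of the image. Continuation is used there to improve speed, while convergence is proved for fixed parameters.

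**1.1.2. Rates for continuation.** Tran-Dinh [11] combines an alternating penalty method with Nesterov's momentum and obtains $O(1/K)$. He notes that the rate becomes $O(K^{-1/2})$ without momentum. Xu, Yan, Lin and Yang [13] obtain faster rates for accelerated homotopy smoothing under a local error bound. Their constants depend on the error bound of the individual problem, so they are not known to be uniform in $N$. For the annealed Sinkhorn algorithm, Chizat [3] finds a $K^{-1/2}$ trade-off along the regularization path. We know of no size-independent rate better than $K^{-1/2}$ for the unaccelerated iteration, and of no lower bound covering all its schedules.

**1.1.3. Proximity.** Our upper bound borrows the idea behind the proximity and scaling method of Hochbaum and Shanthikumar [8]: solutions at neighboring scales are close in the maximum norm. Lemma 3.1 is a form of the translation submodularity of discrete convex analysis [9]. The same structure gives fast combinatorial algorithms for the unblurred anisotropic problem [5, 7]. Our results concern the iteration of [6] and make no claim of superiority over those algorithms.

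### 1.2. Outline

Besides $H=I$, we consider the following blurs.

**Assumption B.** The point spread function is nonnegative, finitely supported and even in each index, and it sums to one. The matrix $H$ uses reflective boundary conditions. The marginal $h$, obtained by summing over the second index, satisfies $h_0>h_1>h_2\ge h_3\ge\cdots$.

Such an $H$ is symmetric [10] and doubly stochastic, so $\|H\|\le1$. Truncated Gaussians qualify. So do blurs with marginal $(\theta,1-2\theta,\theta)$ for arbitrarily small $\theta>0$.

We prove the following orders for the worst-case error over admissible images of all sizes. Each entry has matching upper and lower bounds.

| Setting | Best constant penalty | Best schedule |
|---|---|---|
| $H=I$, anisotropic TV, $\lambda<1$ | $K^{-1/2}$ | $K^{-1}$ |
| Assumption B, either TV, $\lambda<2/h_0$ | $K^{-1/2}$ | $K^{-1/2}$ |

The upper bounds hold for every $\lambda>0$. The lower bounds in the last column hold even if the schedule is chosen with full knowledge of the image.

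Section 2 gives the basic estimates, Section 3 proves the rate $K^{-1}$, and Section 4 proves the lower bounds. Section 4 also shows, for one value of $\lambda$, that the rate $K^{-1}$ fails for the isotropic discretization even without blur. Section 5 lists what remains open.

## 2. The Iterative Algorithm

Start from $w^0=u^0=g$. With the parameters of the $k$th iteration, compute

$$\begin{aligned}
f^k&=\operatorname{argmin}_f\ \|Hf-w^{k-1}\|^2+\alpha_1\|f-u^{k-1}\|^2,\\
w^k&=\operatorname{argmin}_w\ \|Hf^k-w\|^2+\alpha_2\|w-g\|_1,\\
u^k&=\operatorname{argmin}_u\ \alpha_1\|f^k-u\|^2+\alpha_3TV(u).
\end{aligned}\tag{2.1}$$

All subproblems are solved exactly. The second is soft thresholding about $g$ at level $\alpha_2/2$.

Consider a penalty schedule. For pairs $x=(w,u)$ use the norm $\|x\|_a^2=\|w\|^2+a\|u\|^2$, and let $P$ be the orthogonal projection onto $\{(Hf,f)\}$. Put
$$\Phi(x)=\lambda\|w-g\|_1+TV(u),\qquad G_\varepsilon(x)=\Phi(x)+\frac{\|x-Px\|_a^2}{2\varepsilon}.$$
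Then $(Hf^k,f^k)=Px^{k-1}$, and $x^k$ minimizes $\Phi(x)+\|x-Px^{k-1}\|_a^2/(2\varepsilon_k)$. Denote this minimum by $J_k$. The next lemma collects standard forward-backward estimates; compare [2].

**Lemma 2.1.** *Let $\|H\|\le1$. For all pairs $y$ and $(w,u)$,*

$$J_k=G_{\varepsilon_k}(x^k)+\frac{\|P(x^k-x^{k-1})\|_a^2}{2\varepsilon_k}, \tag{2.2}$$

$$J_k+\frac{\|y-x^k\|_a^2}{2\varepsilon_k}\le G_{\varepsilon_k}(y)+\frac{\|P(y-x^{k-1})\|_a^2}{2\varepsilon_k}, \tag{2.3}$$

$$E(u)\le G_\varepsilon(w,u)+\tfrac12\lambda^2(1+1/a)\varepsilon n,\qquad \inf G_\varepsilon\le E^*. \tag{2.4}$$

*If $\varepsilon_1=\dots=\varepsilon_M=\varepsilon$, then*

$$J_M\le G_\varepsilon(y)+\frac{\|P(y-x^0)\|_a^2}{2\varepsilon M}. \tag{2.5}$$

*Proof.* We have $\|y-Px^{k-1}\|_a^2=\|y-Py\|_a^2+\|P(y-x^{k-1})\|_a^2$. This gives (2.2), and with strong convexity it gives (2.3).

If $x=(w,u)$ and $Px=(Hf,f)$, then
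$$\lambda\|Hu-w\|_1\le\lambda N(\|Hf-w\|+\|f-u\|)\le\lambda N\sqrt{1+1/a}\,\|x-Px\|_a.$$
Young's inequality gives the first part of (2.4). The second follows from $G_\varepsilon(Hu^*,u^*)=E^*$.

For constant $\varepsilon$, (2.3) with $y=x^{k-1}$ and (2.2) show that $J_k\le J_{k-1}$. Summing (2.3) then gives (2.5). □

**Corollary 2.2.** *Let $\|H\|\le1$ and let $g$ be admissible. The constant penalty $\varepsilon=\lambda^{-1}\sqrt{a/K}$ gives $\operatorname{err}(u^K)\le\lambda(1+a)/\sqrt{aK}$.*

*Proof.* Take $y=(Hu^*,u^*)$ in (2.5) and use (2.2) and (2.4). □

All our lower bounds use the fact that the iterates respond slowly to a change in the data.

**Lemma 2.3.** *Run (2.1) on $g$ and $g'$ with the same schedule. Mark differences between the two runs by a bar. Then*
$$\|\bar u^k\|^2\le\Big(1+\frac1a\Big)\|\bar g\|^2+\frac1a\sum_{i=1}^k\min\big\{\|\bar g\|^2,\ 2\alpha_2^{(i)}\|\bar g\|_1\big\}.$$

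*Proof.* Use the parameters of iteration $k$. The first step is an orthogonal projection, so
$$\|H\bar f^k\|^2+\alpha_1\|\bar f^k\|^2\le\|\bar w^{k-1}\|^2+\alpha_1\|\bar u^{k-1}\|^2.$$
The third step is a proximal map, so $\|\bar u^k\|\le\|\bar f^k\|$; see [4].

Soft thresholding is nondecreasing and 1-Lipschitz. Hence each entry of $\bar w^k$ lies between the corresponding entries of $H\bar f^k$ and $\bar g$, and
$$\|\bar w^k\|^2\le\|H\bar f^k\|^2+\|\bar g\|^2.$$
Also $Hf^k=w^k+\frac{\alpha_2}2s$, where $s$ is a subgradient of $\|\cdot\|_1$ at $w^k-g$. Monotonicity gives $\langle\bar w^k,\bar s\rangle\ge\langle\bar g,\bar s\rangle\ge-2\|\bar g\|_1$. Therefore
$$\|\bar w^k\|^2\le\|H\bar f^k\|^2+2\alpha_2\|\bar g\|_1.$$

Set $\alpha_1^{(0)}=a$. Since $\alpha_1$ is nondecreasing, the quantity $\|\bar w^k\|^2/\alpha_1^{(k)}+\|\bar u^k\|^2$ grows at iteration $k$ by at most $a^{-1}\min\{\|\bar g\|^2,2\alpha_2^{(k)}\|\bar g\|_1\}$. Its initial value is $(1+1/a)\|\bar g\|^2$. □

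## 3. Convergence Analysis without Blur

In this section $H=I$ and TV is anisotropic. Put $\mu=(1+1/a)\varepsilon$ and $\kappa=(1+a)^2/a$. Then $P(w,u)=(f,f)$ with $f=(w+au)/(1+a)$, and $G_\varepsilon$ equals
$$F(w,u;\mu,g)=\frac{\|u-w\|^2}{2\mu}+\lambda\|w-g\|_1+TV(u).$$
Write $F^*(\mu,g)$ for its minimum, and $E(u;g)$ when the data in (1.1) need to be shown.

We will show that, after a change of $\mu$, the current iterate is close to a point that is nearly as accurate for the new problem as the iterate was for the old one.

**Lemma 3.1.** *Let $\Psi(\cdot\,;g)$ be $E(\cdot\,;g)$ or $F(\cdot\,;\mu,g)$, and let $\|g-\hat g\|_\infty\le\eta$. For each $x$ there is $x'$ with $\|x'-x\|_\infty\le\eta$ and*
$$\Psi(x';g)-\min\Psi(\cdot\,;g)\le\Psi(x;\hat g)-\min\Psi(\cdot\,;\hat g).$$

*Proof.* Let $y$ minimize $\Psi(\cdot\,;g)$, and let $d$ be $y-x$ with each entry clipped to $[-\eta,\eta]$. It suffices to prove

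$$\Psi(x+d;g)+\Psi(y-d;\hat g)\le\Psi(x;\hat g)+\Psi(y;g), \tag{3.1}$$

for then $x'=x+d$ has the required properties. We check (3.1) term by term. For convex $\varphi$,
$$\varphi(X+T)+\varphi(Y-T)\le\varphi(X)+\varphi(Y)\quad\text{whenever $T$ lies between $0$ and $Y-X$.}$$

Each coupling term and each TV term has the form $\varphi(x_i-x_j)$. Take $X=x_i-x_j$, $Y=y_i-y_j$ and $T=d_i-d_j$. The condition on $T$ holds because clipping is nondecreasing and 1-Lipschitz.

For a data term take $X=x_i-\hat g_i$, $Y=y_i-g_i$ and $T=d_i+\hat g_i-g_i$. If $|y_i-x_i|\le\eta$, then $T=Y-X$. If $y_i-x_i>\eta$, then $0\le T\le Y-X$. The remaining case is symmetric. □

**Lemma 3.2.** *Let $\mu\ge\mu'>0$, $t=\mu-\mu'$ and $\|s\|_\infty\le\lambda$. Given $x=(w,u)$, write $u-w=\mu(s+\nu)$. There is $x'$ with $\|x'-x\|_\infty\le2\lambda t$ and*
$$F(x';\mu',g)-F^*(\mu',g)\le F(x;\mu,g)-F^*(\mu,g)+\frac{\mu t}{2\mu'}\|\nu\|^2.$$

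*Proof.* Put $\hat g=g+ts$. Expanding the squares shows that, for every pair $(W,U)$,
$$F(W+ts,U;\mu',\hat g)=F(W,U;\mu,g)-\frac t2\|s\|^2+\frac{t}{2\mu\mu'}\|U-W-\mu s\|^2.$$
Hence $F^*(\mu',\hat g)\ge F^*(\mu,g)-\frac t2\|s\|^2$. Evaluating the identity at $x$ gives
$$F(w+ts,u;\mu',\hat g)-F^*(\mu',\hat g)\le F(x;\mu,g)-F^*(\mu,g)+\frac{\mu t}{2\mu'}\|\nu\|^2.$$
Now apply Lemma 3.1 to $(w+ts,u)$ with $\eta=\lambda t$. □

Define $\Delta_k=J_k-F^*(\mu_k,g)$. The cost of changing the penalty turns out to be quadratic in the change.

**Lemma 3.3.** *If $\mu_k/(1+a)\le\mu_{k+1}\le\mu_k$, then*
$$\Delta_{k+1}\le\Delta_k+2\kappa\lambda^2n\,\frac{(\mu_k-\mu_{k+1})^2}{\mu_{k+1}}.$$

*Proof.* Take $s=(f^k-w^k)/\varepsilon_k$. Soft thresholding gives $\|s\|_\infty\le\lambda$. Write $u^k-w^k=\mu_k(s+\nu)$. Then
$$f^{k+1}=w^k+\frac{\varepsilon_k}{\mu_k}(u^k-w^k)=f^k+\varepsilon_k\nu,$$
so (2.2) reads
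$$J_k=F(x^k;\mu_k,g)+\tfrac12(1+a)\varepsilon_k\|\nu\|^2.$$
With $t=\mu_k-\mu_{k+1}$, the hypothesis gives $\mu_kt/\mu_{k+1}\le a\mu_k=(1+a)\varepsilon_k$. Lemma 3.2 therefore provides $x'$ with
$$F(x';\mu_{k+1},g)-F^*(\mu_{k+1},g)\le\Delta_k,\qquad \|x'-x^k\|_a^2\le4(1+a)\lambda^2t^2n.$$
Use $y=x'$ in (2.3) at iteration $k+1$, and note that $(1+a)/\varepsilon_{k+1}=\kappa/\mu_{k+1}$. □

**Lemma 3.4.** *If $g$ is admissible and $\mu_1=\dots=\mu_M=1/\lambda$, then $\Delta_M\le9\kappa\lambda n/(2M)$.*

*Proof.* Put $\mu=1/\lambda$, and let $(W,U)$ minimize $F(\cdot\,;\mu,g)$. Optimality in $W$ shows that $z=U-W$ has $\|z\|_\infty\le1$. For every $u$,
$$F(u-z,u;\mu,g)=E(u;g+z)+\frac{\|z\|^2}{2\mu}.$$
The left side attains $F^*(\mu,g)$ at $u=U$. Thus $(u-z,u)$ minimizes $F$ whenever $u$ minimizes $E(\cdot\,;g+z)$.

By Lemma 3.1, such a $u$ exists with $\|u-u^*\|_\infty\le1$. Both components of $y=(u-z,u)$ are then within Euclidean distance $3N$ of $g$. So $\|y-x^0\|_a^2\le9(1+a)n$, and (2.5) finishes the proof. □

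By Lemma 3.3, the total cost of a schedule is essentially $\sum_k(\sqrt{\mu_k}-\sqrt{\mu_{k+1}})^2$. This suggests decreasing $\sqrt{\mu_k}$ linearly.

**Theorem 3.5.** *Let $H=I$, let TV be anisotropic, and let $\lambda,a>0$. For $K\ge2$ put $M=\lfloor K/2\rfloor$ and $b=1+2/a$. Use the penalty schedule*
$$\varepsilon_k=\frac{a}{(1+a)\lambda}\,\min\Big\{1,\ \frac{K-k+b}{M+b}\Big\}^2,\qquad 1\le k\le K.$$
*Then, for every admissible image of any size,*
$$\operatorname{err}(u^K)\le\frac{70\lambda(1+a)^2}{aK}.$$

*Proof.* The first $K-M\ge M$ iterations have $\mu_k=1/\lambda$. Lemma 3.4 gives $\Delta_{K-M}\le9\kappa\lambda n/(2M)$.

In each of the remaining $M$ iterations,
$$\frac{\mu_k}{\mu_{k+1}}\le\Big(1+\frac1b\Big)^2\le1+a,\qquad \frac{(\mu_k-\mu_{k+1})^2}{\mu_{k+1}}\le\frac{9}{\lambda(M+b)^2}.$$
By Lemma 3.3, these iterations add at most $18\kappa\lambda n/M$ to $\Delta$.

Finally, (2.2) and (2.4) give $\operatorname{err}(u^K)\le\Delta_K/n+\lambda^2\mu_K/2$. Since $b\le2\kappa$,
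$$\frac{\lambda^2\mu_K}2=\frac{\lambda b^2}{2(M+b)^2}\le\frac{\lambda b}{8M}\le\frac{\kappa\lambda}{4M}.$$
The total is at most $23\kappa\lambda/M$, and $M\ge K/3$. □

**Remark 1.** The theorem also holds for the isotropic total variation of functions on a bounded Lipschitz domain $\Omega$, with $0\le g\le1$ and $n=|\Omega|$. Only the TV part of (3.1) needs a new argument. For $W^{1,1}$ functions, the gradients of $x+d$ and $y-d$ are almost everywhere those of $x$ and $y$, possibly interchanged. The inequality extends to $BV$ by strict approximation and lower semicontinuity.

## 4. Worst-Case Images

In Sections 4.1 and 4.2 the images depend only on the first index. Averaging over the second index commutes with $H$, fixes such data, and increases none of the terms in (1.1) or (2.1). So the iterates also depend only on the first index, and they follow the one-dimensional algorithm.

Both total variations reduce to $\|Du\|_1$, where $D$ is the difference operator. In these two subsections, norms and $E$ refer to one-dimensional signals. Thus $\operatorname{err}(u)=(E(u)-E^*)/N$.

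Center the signal at the origin. The map $(Su)(j)=-u(-j)$ is a symmetry of the algorithm, so the data $Sg$ produce the iterates $Su^k$. Moreover $u-Su=2u_{\rm even}$. Lemma 2.3, applied to $g$ and $Sg$, gives

$$\|u^k_{\rm even}\|^2\le\Big(1+\frac1a\Big)\|g_{\rm even}\|^2+\frac1a\sum_{i=1}^k\min\big\{\|g_{\rm even}\|^2,\ \alpha_2^{(i)}\|g_{\rm even}\|_1\big\}. \tag{4.1}$$

In particular, for every schedule and every $k\le K$,

$$\|u^k_{\rm even}\|\le\Lambda\|g_{\rm even}\|,\qquad \Lambda=\sqrt{1+(K+1)/a}. \tag{4.2}$$

We will construct data whose even part is small, although every accurate restoration has a large even part. Since (4.2) concerns a single run, it also covers schedules that depend on the image.

### 4.1. Images without blur

**Theorem 4.1.** *Let $H=I$ and $0<\lambda<1$, with either TV. There is $c=c(\lambda,a)>0$ with the following properties.*

*(i) For each $K$ there is an admissible image on which every schedule has $\operatorname{err}(u^K)\ge c/K$.*

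*(ii) For a given penalty schedule, let $e_K$ be the supremum of $\operatorname{err}(u^K)$ over admissible images. If the penalty is constant, then $e_K\ge c/\sqrt K$. For every infinite penalty schedule, $\limsup_K\sqrt K\,e_K>0$.*

*Proof.* Take pixels $|j|\le M$ with $M$ even, so that $N=2M+1$. Set $g_0=\frac12$ and $g_j=\frac12(-1)^j\operatorname{sign}j$ for $j\ne0$. Group the noncentral pixels into $M$ adjacent pairs. The triangle inequality on each pair gives
$$E(u)\ge\lambda M+\lambda|u_0-\tfrac12|+(1-\lambda)\|Du\|_1.$$
Equality holds at $u^*\equiv\frac12$. Hence $g$ is admissible and
$$E(u)-E^*\ge\min\{\lambda,1-\lambda\}\,\|u-u^*\|_\infty.$$

The even part of $g$ is $\frac12$ at the center and zero elsewhere. By (4.1), $\|u^K_{\rm even}\|\le\Gamma/2$ for any $\Gamma$ with
$$\Gamma^2\ge1+\frac1a\Big(1+\sum_{k\le K}\min\{1,2\alpha_2^{(k)}\}\Big).$$
Choose $N$ with $4\Gamma^2\le N\le8\Gamma^2$. The mean of $u^K$ is then at most $\frac14$, so

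$$\operatorname{err}(u^K)\ge\frac{\min\{\lambda,1-\lambda\}}{32\,\Gamma^2}. \tag{4.3}$$

The choice $\Gamma=\Lambda$ works for every schedule and proves (i).

For (ii) we use a second signal. Let $m=\lceil2/\lambda\rceil$, and let $g$ consist of $m$ zeros followed by $m$ ones. Put $X=\|u-g\|_1$. Comparing the means of $u$ on the two halves gives $\|Du\|_1\ge1-X/m$. Thus $u^*=g$ and $E(u)-E^*\ge\lambda X/2$.

All three steps of (2.1) preserve the range $[0,1]$. For $u=u^K$, optimality in the third step and homogeneity of TV give
$$1-\frac Xm\le\|Du\|_1=\frac a{\varepsilon_K}\langle f^K-u,u\rangle\le\frac a{\varepsilon_K}\sum_ju_j(1-u_j)\le\frac a{\varepsilon_K}X.$$
Hence $X\ge\varepsilon_K/(a+\varepsilon_K)$. Together with (4.3), this yields, for some $c'=c'(\lambda,a)>0$,
$$e_K\ge c'\max\Big\{\min\{1,\varepsilon_K\},\ \Big(1+\sum_{k\le K}\min\{1,\varepsilon_k\}\Big)^{-1}\Big\}.$$

For a constant penalty the maximum is at least $1/(2\sqrt K)$. For an infinite schedule, suppose that $e_K=o(K^{-1/2})$. The first term forces $\varepsilon_K=o(K^{-1/2})$. The second then forces $\sqrt K\,e_K\to\infty$, a contradiction. □

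Thus the dependence on $K$ of the schedule in Theorem 3.5 is necessary.

### 4.2. Blurred images

**Theorem 4.2.** *Let $H$ satisfy Assumption B and let $0<\lambda<2/h_0$, with either TV. There is $c=c(H,\lambda,a)>0$ such that, for each $K$, some admissible image with $N=O(\sqrt K)$ satisfies*
$$\operatorname{err}(u^k)\ge\frac c{\sqrt K}$$
*for every schedule and every $k\le K$. Here $c$ depends on $H$ only through the point spread function.*

The image is a noisy staircase. Next to each jump there is one pixel that the minimizer fits exactly. Because of the blur, this pixel sees the levels on both sides of the jump. Small changes of the data at these pixels then accumulate along the staircase.

*Proof.* Let $r$ be the radius of the support of $h$, and put
$$\theta=\sum_{i\ge1}h_i=\frac{1-h_0}2,\qquad \vartheta=\theta(1-\theta),\qquad \gamma=2\min\{h_0-h_1,\ h_1-h_2\}.$$
Choose $0<\tau\le\gamma/2$ with $\lambda(h_0+\tau(1-\theta))<2$. Define
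$$\ell=1-\tfrac12\lambda h_0-\lambda\tau(1-\theta).$$
Then $\tau<1$ and $|\ell|+\lambda h_0/2<1$.

Place pixels at half-integers and edges at integers. Let $D$ denote the difference of the two neighboring values, for functions on pixels or on edges. For an edge function $Y$ vanishing near the boundary, summation by parts gives

$$\langle DY,Hu\rangle=-\langle h*Y,Du\rangle. \tag{4.4}$$

**Step 1. A dual certificate.** Let $M$ be the least multiple of 4 with $M\ge4\Lambda$, and let $L=4r+1$. Divide the edges into blocks $B_m=\{e:|e-mL|\le2r\}$. Define three even functions on edges:

- $\sigma(e)=(-1)^{e-mL}$ if $e\in B_m$ and $|e|\le ML$, and $\sigma(e)=0$ if $|e|>ML$;
- $\chi$ is the indicator of the blocks with $m$ odd and $|m|<M$;
- $\omega=1$ for $|e|\le ML+2r$, and $\omega$ then decreases linearly to zero in $\lceil1/\lambda\rceil$ steps.

Put
$$Q=\ell\omega+\tfrac12\lambda\sigma+\lambda\tau\chi,\qquad q=DQ,\qquad p=h*Q.$$
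Take a symmetric pixel interval extending a fixed, sufficiently large distance beyond the support of $Q$. Then $N=2ML+O(1)=O(\sqrt K)$.

Let $\mathcal I=\{(m+\frac12)L:-M\le m<M\}$ be the pixels between consecutive blocks. Let $\mathcal O$ be the other pixels with $|j|<ML$. Since $\sigma=1$ on both sides of each pixel in $\mathcal I$,
$$|q|=\lambda\tau\ \text{ on }\mathcal I,\qquad |q|=\lambda\ \text{ on }\mathcal O,\qquad |q|\le\lambda\ \text{ everywhere}.$$

Let $\mathcal J$ consist of the first and last edges of the odd blocks with $|m|<M$. We claim that, for some $\beta>0$ independent of $M$,

$$p=1\ \text{ on }\mathcal J,\qquad |p|\le1-\beta\ \text{ off }\mathcal J. \tag{4.5}$$

Suppose first that the window $[e-r,e+r]$ lies in $[-ML,ML]$. Let $i$ be the distance from $e$ to the nearer end of its block. The two tails of the convolution cancel, so
$$(h*\sigma)(e)=(-1)^i\sum_{|t|\le i}(-1)^th_t.$$
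For $i=0$ this equals $h_0$. For $i\ge1$ the sum lies between $h_0-2h_1$ and $h_0-2h_1+2h_2$, so its modulus is at most $h_0-\gamma$.

At an end of an odd block $h*\chi=1-\theta$, and hence $p=1$. At an end of an even block $h*\chi=\theta$, and hence $p=1-\lambda\tau h_0$. At the other edges,
$$p\le1-\lambda\gamma/2+\lambda\tau\theta\le1-\lambda\gamma/4.$$
In all these cases $p\ge\ell-\lambda h_0/2>-1$.

On each remaining window, $\chi=0$, and $\sigma$ alternates on an interval and vanishes elsewhere. An alternating sum of a nonnegative unimodal sequence has modulus at most its largest term. So $|p|\le|\ell|+\lambda h_0/2<1$ there. This proves (4.5).

**Step 2. The image.** The $2M$ edges of $\mathcal J$ cut the pixels into pieces numbered $-M,\dots,M$, each with at least $4r$ pixels. Put $\phi_m=1-|m|/M$. On piece $m$ define
$$u^\circ=m,\qquad v=\begin{cases}\theta\phi_m,&m\text{ even},\\-(1-\theta)\phi_m,&m\text{ odd},\end{cases}\qquad u^*=u^\circ+v.$$
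Then $u^\circ$ is odd and $v$ is even. Since $|Dv|\le1$, the function $Du^*$ is nonnegative, and it is supported on $\mathcal J$.

A pixel $j\in\mathcal I$ lies in an even piece $m'$, next to the jump to an odd piece $m$. Therefore

$$(Hv)(j)=(1-\theta)\theta\phi_{m'}-\theta(1-\theta)\phi_m=\pm\vartheta/M. \tag{4.6}$$

Also $|Hv|\le1$ everywhere, and $Hv=0$ for $|j|>ML$. Define
$$g=Hu^\circ-\operatorname{sign}q\ \text{ on }\mathcal O,\qquad g=Hu^*\ \text{ elsewhere}.$$
The residual $Hu^*-g$ vanishes off $\mathcal O$. On $\mathcal O$ it is zero or has the sign of $q$. Consequently

$$E(u^*)=\langle q,Hu^*-g\rangle+\langle p,Du^*\rangle. \tag{4.7}$$

Since $q$ is odd, $g_{\rm even}$ equals $Hv$ on $\mathcal I$ and zero elsewhere. By (4.6), $\|g_{\rm even}\|=\vartheta\sqrt{2/M}$.

**Step 3. A lower bound for the objective.** For $|m|\le M$ put
$$\psi_m=\operatorname{sign}(m)\min\{|m|,M-|m|\}/M.$$
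On $B_m$, let $Z=(1-\theta)\psi_m$ for even $m$ and $Z=-\theta\psi_m$ for odd $m$. Set $Z=0$ on the other blocks. Then $z=DZ$ is supported on $\mathcal I$.

Write $h*Z=\xi+\zeta$, with $\xi$ supported on $\mathcal J$ and $\zeta$ vanishing there. We have $|z|\le1$ and $|\zeta|\le1$. At the jump between an odd piece $m$ and an even piece $m'$,
$$\xi=\vartheta(\psi_{m'}-\psi_m).$$
Thus $\xi$ is odd and $\|\xi\|=\vartheta\sqrt{2/M}$.

Let $c_0=\min\{\beta,\lambda(1-\tau)\}$. Then $|q\pm c_0z|\le\lambda$ and $|p\pm c_0\zeta|\le1$. Moreover $\langle z,Hu^*-g\rangle=0$ and $\langle\zeta,Du^*\rangle=0$. By (4.4) and (4.7), every $u$ satisfies
$$E(u)\ge\langle q\pm c_0z,Hu-g\rangle+\langle p\pm c_0\zeta,Du\rangle=E(u^*)\mp c_0\langle\xi,D(u-u^*)\rangle.$$
Hence $u^*$ is a minimizer, and

$$E(u)-E^*\ge c_0\,|\langle\xi,D(u-u^*)\rangle|. \tag{4.8}$$

**Step 4. Conclusion.** Because $\xi$ is odd, $\langle\xi,Du\rangle$ depends only on $u_{\rm even}$. In particular $\langle\xi,Du^*\rangle=\langle\xi,Dv\rangle$.

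The jump between pieces $m$ and $m+1$ contributes $\vartheta(\psi_{m+1}-\psi_m)\tilde\phi_m$ to this inner product. Here $\tilde\phi_m$ is the average of $\phi_m$ and $\phi_{m+1}$ with weight $\theta$ on the even index and $1-\theta$ on the odd index.

For $0\le m<M/2$, pair $m$ with $m+M/2$. These indices have the same parity. Their $\psi$-increments are $1/M$ and $-1/M$, and their values of $\tilde\phi$ differ by $\frac12$. The positive side therefore contributes $\vartheta/4$. By symmetry,
$$\langle\xi,Du^*\rangle=\vartheta/2.$$

On the other hand, (4.2) and $\vartheta\le\frac14$ give, for every schedule and every $k\le K$,
$$|\langle\xi,Du^k\rangle|\le2\|\xi\|\,\Lambda\|g_{\rm even}\|=\frac{4\vartheta^2\Lambda}M\le\frac\vartheta4.$$
By (4.8), $\operatorname{err}(u^k)\ge c_0\vartheta/(4N)$.

It remains to normalize. We have $\|Hu^*-g\|_\infty\le2$ and $\|Hu^*-u^*\|_\infty\le2\theta\le1$, so $g/3$ is admissible. Dividing $g$, $\alpha_2$ and $\alpha_3$ by 3 divides the iterates and the error by 3. The class of schedules is unchanged, and the theorem follows. □

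**Remark 2.** The total rise of this staircase grows with $K$. If
$$\frac2{h_0+\gamma(1-\theta)}\le\lambda<\frac2{h_0},$$
the image can instead be taken in $[0,1]$.

To see this, choose $\tau$ so that $\ell=0$. Insert one extra edge in each even block with $0<|m|<M$. Let $\sigma$ keep alternating through that block, and reverse the signs of $\sigma$ and $\chi$ beyond it, working outward from the origin. The estimates in Step 1 hold up to sign. On the jump edges of the odd block $m$ we now have $p=(-1)^{(|m|-1)/2}$.

Give the unit jumps of $u^\circ$ these signs. Then $|u^\circ|\le2$ and $|g|\le3$. The rest of the proof is unchanged, and $\frac12+g/6$ is the required image.

**Remark 3.** For the $7\times7$ Gaussian in [6, Section 4.1], normalized to sum one, $2/h_0\approx7.39$. The interval in Remark 2 is approximately $[5.90,7.39)$. Two of the three parameter sets in [6, Table 4.4] have $\alpha_2/\alpha_3\approx1.44$ and $6.25$. Both are covered by Theorem 4.2, and the second also by Remark 2.

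### 4.3. The isotropic discretization without blur

Theorem 3.5 holds for anisotropic TV on the grid and for isotropic TV in the continuum. It does not extend to isotropic TV on the grid.

**Theorem 4.3.** *Let $H=I$, let TV be isotropic, and let $\lambda=(2\sqrt2+\sqrt3)/5\approx0.912$. For each $K\ge2$ there are two admissible images with values in $[0,1]$ such that any schedule, applied to both, gives*
$$\operatorname{err}(u^K)\ge\frac{c(a)}{\sqrt K\,\log^2K}$$
*on at least one of them, where $c(a)>0$.*

*Proof.* Put $\varsigma=2\lambda-\sqrt2$, so that $\varsigma^2+\lambda^2=1$. Let $\rho=1-\varsigma/\lambda\in(0,1)$. Choose the least $N\ge3$ for which $\eta=\rho^{N-2}<1/(2\Lambda)$. Then $N=O(\log K)$ and $\eta\ge\rho/(2\Lambda)$.

Let $\mathcal O=\{(1,2)\}\cup\{(j,1):j<N\}$. For $t\in\{0,1\}$, let $g_t$ equal $1$ on $\mathcal O$, equal $t\eta$ at $(N,1)$, and vanish elsewhere. Define $v$ and a vector field $\pi$ by
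$$v_{1,1}=v_{1,2}=1,\qquad v_{j,1}=\rho^{j-2}\quad(2\le j\le N),$$
$$\pi_{1,1}=(\varsigma,\lambda-\varsigma),\qquad \pi_{1,2}=(1,1)/\sqrt2,\qquad \pi_{N,1}=(0,1),$$
$$\pi_{j,1}=(\varsigma,\lambda)\quad(2\le j<N),\qquad \pi_{j,2}=(0,\tfrac45)\quad(2\le j\le N),$$
with all other entries zero.

Write $\operatorname{div}=-\nabla^T$. Direct substitution gives $|\pi|_2\le1$, $\operatorname{div}\pi=\lambda$ on $\mathcal O$, and $|\operatorname{div}\pi|\le0.82$ off $\mathcal O$. The nonnegative quantities
$$R_{j,k}(u)=|(\nabla u)_{j,k}|_2+\langle\pi_{j,k},(\nabla u)_{j,k}\rangle$$
all vanish at $u=tv$. For the data $g_t$,
$$E(u)=\langle\operatorname{div}\pi,g_t\rangle+\sum R_{j,k}(u)+\sum\big(\lambda|u-g_t|+(\operatorname{div}\pi)(u-g_t)\big).$$
Every summand is nonnegative and vanishes at $tv$. So $tv$ is a minimizer, $g_t$ is admissible, and
$$E(u)-E^*\ge\sum R_{j,k}(u)+\frac1{12}\sum_{(j,k)\notin\mathcal O}|u-g_t|_{j,k}.$$

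Suppose that $E(u)-E^*\le s\eta$ with $s\le1$. For $2\le j\le N$ put $X_j=u_{j,1}/\rho^{j-2}$ and $Y_j=u_{j,2}/\rho^{j-2}$, and let $X=\max_j|X_j|$. Then
$$|X_N-t|\le12s,\qquad |Y_j|\le12s\rho^{N-j}.$$

For $2\le j<N$, the component of $(\nabla u)_{j,1}$ orthogonal to the unit vector $\pi_{j,1}$ is, up to sign,
$$\rho^{j-2}\big(\lambda\rho(X_{j+1}-X_j)-\varsigma Y_j\big).$$
Its square is at most $2|(\nabla u)_{j,1}|_2\,R_{j,1}(u)$. With $C$ denoting absolute constants, it follows that
$$|X_{j+1}-X_j|\le C\sqrt{s\rho^{N-j}(X+1)}.$$
Summing the geometric series gives $\max_j|X_j-t|\le C\sqrt{s(X+1)}$. For a sufficiently small absolute constant $s$, this implies first $X\le2$ and then $|u_{2,1}-t|\le\frac14$.

If both runs had objective error at most $s\eta$, their outputs would differ by at least $\frac12$ at pixel $(2,1)$. Lemma 2.3 bounds that difference by $\Lambda\eta<\frac12$. Hence one run has $\operatorname{err}(u^K)>s\eta/N^2$. □

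## 5. Concluding Remarks

Without blur and with anisotropic TV, a change of penalty moves approximate solutions by a comparable amount at each pixel. Continuation then reduces the number of iterations for accuracy $\delta$ from order $\delta^{-2}$ to order $\delta^{-1}$. Under Assumption B and for $\lambda<2/h_0$, small changes of the data can accumulate across many jumps, and no schedule improves on the order $\delta^{-2}$. For a uniform improvement in that setting, one must go beyond such schedules, for instance by adding momentum as in [11].

These are worst-case statements in which the image size grows with $K$. They do not exclude faster convergence on a particular image. Three cases remain open:

- schedules in which $\alpha_1$ is allowed to decrease;
- blurred problems with $\lambda\ge2/h_0$;
- the exact rate for the unblurred isotropic discretization, where Theorem 4.3 treats one value of $\lambda$ and differs from Corollary 2.2 by a factor $\log^2K$.
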